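\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\cI}{\mathcal I}
\newcommand{\obs}{\bar{\mathcal I}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}

\begin{document}

\begin{frontmatter}
\title{Uniqueness and Perfect Squares in Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the nonparametric empirical Bayes prior is unique in the two-group binomial model of discrimination. If the empty cells of the callback table are affinely independent, the maximum likelihood priors form either a single point or an infinite-dimensional set. For almost every such table that is not fitted exactly, multiplicity has only two sources: an exactly fitted border row or column, and a residual that is a perfect square up to boundary factors. The first alone leaves posterior discrimination probabilities unique at all but two callback patterns. The second occurs on open sets of tables and can let these probabilities range over nearly all of $[0,1]$. Both results fail with three groups, and with many empty cells.
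\end{abstract}
\end{frontmatter}

\section{Introduction}

Kline and Walters \cite{KW} brought the empirical Bayes (EB) method of Robbins \cite{Robbins} to correspondence experiments. Each job receives $L$ applications from each of two groups and answers them independently, with unobserved probabilities $x$ and $y$. The distribution of $(x,y)$ across jobs is estimated from the table of callback counts. It then serves as a prior for computing the probability that a given job discriminates. This distribution is only partially identified \cite{KW,GIS}. Observed tables, however, often lie outside the set that the model can generate. The best fit is then on the boundary of that set, and the estimated prior may be unique after all.

Dardanoni and Demichelis \cite{DD} describe the nonparametric maximum likelihood estimator (NPMLE) as a stable fixed point of Bayesian updating. They show that one empty cell makes it unique if the likelihood vectors of the types are in general position. They also observe that the independent binomial model violates this condition, and they replace it by a model with dependent callbacks. In this paper we keep the original model and ask: \emph{which tables have more than one stable fixed point, and can the multiplicity be removed by perturbing the data instead of the model?}

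Existing results do not decide this. With one group, the NPMLE is unique unless the data are fitted exactly \cite{LR}, by an argument based on total positivity on the line. For multivariate Gaussian mixtures, uniqueness can fail \cite{SGS}, but Wang \cite{Wang} has proved that it holds for almost every sample. That proof moves the observations continuously, which is impossible for counts. In the truncated moment problem, di Dio and Schm\"udgen \cite{dDS} show that a representing measure is unique exactly when its possible atoms have linearly independent moment vectors. The independence must then be checked case by case.

We show that, with two groups, this independence is automatic whenever the possible atoms are finite in number (Theorem~\ref{th:every}). Our main result, Theorem~\ref{th:generic}, then lists all the ways in which uniqueness can fail on a set of tables of positive measure. The only one that involves the interior of the type space, apart from an exact fit, is a residual that is a perfect square up to boundary factors. Both theorems allow up to two empty cells, or three that are not collinear. In contrast with the Gaussian case, each failure occurs on an open set of tables (Theorem~\ref{th:open}). For the data studied in \cite{KW,GIS,DD} we rule out the perfect square, so almost every small perturbation of the counts makes the discrimination estimates of interest unique. Theorem~\ref{th:limits} shows that neither the restriction to two groups nor the one on empty cells can be dropped. The proofs follow the references.

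\section{Setting}

Fix $L\ge2$. A type is a point $t=(x,y)$ of the square $T=[0,1]^2$, whose interior is $T^\circ$. An outcome is a cell $i=(i_1,i_2)$ of $\cI=\{0,\dots,L\}^2$, and $I=|\cI|$. Type $t$ produces cell $i$ with probability
\[
F_i(t)=\binom L{i_1}\binom L{i_2}x^{i_1}(1-x)^{L-i_1}y^{i_2}(1-y)^{L-i_2}.
\]
We write $F(t)$ for the vector of these probabilities. Any $L+2$ types with the same $x$ have linearly dependent vectors, so general position is not available.

A \emph{table} is a nonzero vector $b$ of counts $b_i\ge0$, with frequencies $\beta_i=b_i/\sum_l b_l$. Let $\obs=\{i:b_i>0\}$, let $\bar I=|\obs|$, and let $\cE=\cI\setminus\obs$ be the set of empty cells. We allow real counts. The words ``open'' and ``almost every'' refer to $(0,\infty)^{\obs}$, with $\cE$ held fixed. Since only $\beta$ matters, anything that happens on a nonempty open set also happens for some integer tables.

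A prior $\pi$ on $T$ has fitted table $\tau=\int F\,d\pi$. If $\tau_i>0$ on $\obs$, its discrepancy function is
\[
d_\pi(t)=\sum_{i\in\obs}\beta_i\frac{F_i(t)}{\tau_i}-1,
\]
so that the average posterior is $(1+d_\pi)\,\pi$. As in \cite{DD}, a \emph{stable fixed point} is a prior with the following two properties.

\begin{Property}
{\sc Coherence:} $d_\pi=0$ holds $\pi$-almost everywhere.
\end{Property}
\begin{Property}
{\sc Stability:} $d_\pi\le0$ holds on all of $T$.
\end{Property}

These are exactly the maximizers of $\sum_i b_i\ln\tau_i$. They exist, and they share the values $\tau_i$ for $i\in\obs$ \cite{Lindsay}. They therefore share the \emph{residual}
\begin{equation}\label{eq:q}
q=-d_\pi=\sum_{i\in\cI}q_iF_i,\qquad q_i=1-\beta_i/\tau_i\ \ (i\in\obs),\qquad q_i=1\ \ (i\in\cE).
\end{equation}
This polynomial is nonnegative on $T$. Let $Z$ be its zero set in $T$, and let $W\subset Z$ be the set of types that are atoms of at least one stable fixed point. For a cell with $\tau_i>0$, the posterior probability of discrimination is
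\[
\theta_i(\pi)=\frac1{\tau_i}\int_{\{x>y\}}F_i\,d\pi .
\]

A small example shows what can go wrong.

\begin{Example}\label{ex:ten}
Take $L=2$ and ten jobs. The table, and the fitted table of the uniform prior on the segment $x+y=1$, are
\[
b=\begin{pmatrix}0&1&2\\1&2&1\\2&1&0\end{pmatrix},\qquad
\tau=\frac1{30}\begin{pmatrix}1&3&6\\3&4&3\\6&3&1\end{pmatrix}.
\]
Then $q=F_{00}-\frac12F_{11}+F_{22}=(1-x-y)^2$, so this prior is a stable fixed point. So is any prior on the segment with the same first four moments. One is the Gauss rule, with mass $4/9$ at $x=1/2$ and $5/18$ at each of $x=1/2\pm\sqrt{15}/10$. A job with pattern $(1,1)$ discriminates with probability $1/2$ under the first prior and $1/12$ under the second, despite the two empty cells. $\triangle$
\end{Example}

The square in this example looks like an accident of symmetry. We will see that it is the typical way for interior uniqueness to fail.

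\section{Results}

\subsection{Every Table}

The likelihood does not involve the fitted values of the empty cells. The following condition determines them.

\begin{Assumption}\label{as:empty}
The empty cells are affinely independent points of the plane: there are at most two, or three that are not collinear.
\end{Assumption}

\begin{Lemma}\label{lm:tau}
Under Assumption~\ref{as:empty}, all stable fixed points have the same fitted table $\tau$.
\end{Lemma}

\begin{Theorem}\label{th:every}
Let Assumption~\ref{as:empty} hold.
\begin{enumerate}
\item[(i)] If $W$ is finite, and in particular if $Z$ is finite, the stable fixed point is unique. Otherwise $W$ contains an arc, and the set of stable fixed points is infinite-dimensional.
\item[(ii)] If $Z\cap T^\circ$ is finite, all stable fixed points agree on $T^\circ$. They give the same $\theta_i$ for every cell $i\ne(0,0),(L,L)$ with $\tau_i>0$.
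\end{enumerate}
\end{Theorem}

No nondegeneracy of the zeros of $q$ is required. The idea of the proof is to pass an algebraic curve through the points of $W$ so that its real points in $T$ stay in small disjoint discs around them. A linear dependence would then yield a rational function on this curve with more zeros than poles.

\begin{Remark}
The proof of (i) applies to every $\tau$ generated by some prior: that prior is unique if and only if the priors generating $\tau$ have finitely many atoms in all. It thus also covers the population distribution of callbacks, and the minimum distance projection used in \cite{KW}. In the language of \cite{BF,dDS}, a moment problem of bidegree $(L,L)$ on the square is determinate exactly when its core variety is finite.
\end{Remark}

\subsection{Almost Every Table}

By Theorem~\ref{th:every}, multiplicity requires $q$ to vanish on a curve. Many nonnegative polynomials do so, for instance $(x-y)^2w$ for any nonnegative $w$. Very few of them survive a perturbation of the data. Call $x$, $1-x$, $y$ and $1-y$ the \emph{side factors}.

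\begin{Theorem}\label{th:generic}
Fix a set $\cE$ satisfying Assumption~\ref{as:empty}. For almost every table, $W=Z$ and exactly one of the following holds.
\begin{enumerate}
\item[(a)] $Z$ is finite.
\item[(b)] $Z$ consists of one or more sides of $T$ and finitely many other points.
\item[(c)] $q=e\,g^2$, where $e$ is a possibly empty product of distinct side factors and $g$ is an irreducible polynomial vanishing on an arc in $T^\circ$. The degree of $e$ in each variable has the parity of $L$.
\item[(d)] $q=0$, that is, no cell is empty and $\tau=\beta$.
\end{enumerate}
The stable fixed point is unique in case (a) and in no other case.
\end{Theorem}

By \eqref{eq:q}, a side lies in $Z$ exactly when the corresponding border row or column has no empty cell and is fitted exactly. Theorem~\ref{th:every}(ii) shows that case (b) does little harm to the discrimination estimates. Case (c) can make them uninformative.

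\begin{Theorem}\label{th:open}
Let $L\ge3$ and $\cE=\{i^*\}$, where $i^*$ is any cell. Each of (a), (b) and (c) holds on a nonempty open set of tables. Moreover, for every $\varepsilon\in(0,1)$ there is a nonempty open set of tables in case (c), each having stable fixed points $\pi^+$ and $\pi^-$ with
\[
\theta_i(\pi^+)>1-\varepsilon\quad\text{and}\quad\theta_i(\pi^-)<\varepsilon\qquad\text{for all }i\in\cI .
\]
\end{Theorem}

There are only four possible factors $e$ for a given $L$. As a result, case (c) can sometimes be excluded without computing the NPMLE.

\begin{Example}\label{ex:data}
The experiment of Arceo-Gomez and Campos-Vazquez \cite{AC} has $L=4$ and $799$ jobs. The counts reported in \cite{DD}, with rows indexed by $i_1$, are
\[
b=\begin{pmatrix}
573&26&11&3&2\\ 30&10&8&4&0\\ 16&12&12&7&6\\ 13&10&7&8&2\\ 11&2&6&4&16
\end{pmatrix}.
\]
Suppose that $q=eg^2$, where $e$ is $1$, $x(1-x)$, $y(1-y)$ or $x(1-x)y(1-y)$. The factor $1-y$ cannot divide $q$, because $q_{14}=1$. If $1-x$ divided $q$, the last row would be fitted exactly. But every fitted table satisfies $(\tau_{42}/6)^2\le(\tau_{41}/4)(\tau_{43}/4)$ by the Cauchy--Schwarz inequality, and for the counts this reads $1\le1/2$.

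It remains to consider $q=g^2$, with $g=\sum_{k\in\{0,1,2\}^2}c_k\,x^{k_1}(1-x)^{2-k_1}y^{k_2}(1-y)^{2-k_2}$ and $c\ne0$. Then
\[
\sum_ib_iq_i=c'Hc,\qquad H_{kl}=b_{k+l}\Big/\left[\binom4{k_1+l_1}\binom4{k_2+l_2}\right].
\]
The $9\times9$ matrix $H$ is positive definite. In lexicographic order, its Gaussian elimination pivots round to
\[
573,\ \ 1.76,\ \ 1.69,\ \ 2.40,\ \ 0.20,\ \ 0.71,\ \ 6.91,\ \ 0.62,\ \ 14.2 .
\]
On the other hand, $\sum_i\beta_iq_i=1-\sum_{i\in\obs}\beta_i^2/\tau_i\le0$, again by Cauchy--Schwarz. This is a contradiction.

The strict inequalities used here persist for nearby tables with the same empty cell. By Theorems~\ref{th:generic} and~\ref{th:every}(ii), almost every such table has unique discrimination probabilities at all observed patterns other than $(0,0)$ and $(4,4)$. These include the patterns $(1,0)$ and $(4,0)$ discussed in \cite{KW,GIS,DD}. So, for uniqueness of these estimates, a small random perturbation of the counts can take the place of the change of model in \cite{DD}.

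We have not decided whether the observed table itself lies in the exceptional null set. Uniqueness also says nothing about sampling error, which is large for some of these estimates \cite{GIS}. $\triangle$
\end{Example}

\subsection{More Groups and More Empty Cells}

All the definitions extend to three groups, with $T=[0,1]^3$ and $F_i$ a product of three binomial probabilities. The last theorem shows that a finite $Z$ no longer implies uniqueness, even for almost every table, once either of our hypotheses is removed.

\begin{Theorem}\label{th:limits}
\begin{enumerate}
\item[(i)] With three groups and $L=2k\ge4$, there is a nonempty open set of tables with one empty cell for which $Z$ has $6k^3$ points and the stable fixed points form a polytope of dimension $(k-1)^3$.
\item[(ii)] With two groups and $L$ even and sufficiently large, there is a nonempty open set of tables with seven observed cells for which $Z$ has eight points and the stable fixed points form a nondegenerate segment.
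\end{enumerate}
\end{Theorem}

Part (i) uses sums of squares vanishing on a complete intersection, which di Dio and Kummer \cite{dDK} used to bound Carath\'eodory numbers. Part (ii) builds on the Gaussian triangle of \cite{SGS}. In both cases, what we add is that the multiplicity persists on an open set of count data. We do not know the largest number of empty cells for which Theorem~\ref{th:every} remains true.

\section{Appendix: Preliminaries}

We use the following notation.
\begin{itemize}
\item For $m=(m_1,m_2)$, $V_m$ is the space of real polynomials of degree at most $m_1$ in $x$ and $m_2$ in $y$. Setting $(x_0,x_1,y_0,y_1)=(1-x,x,1-y,y)$ identifies it with the forms of bidegree $m$. Factorizations are always into real forms.
\item $V=V_{(L,L)}$. The coefficients $u_i$ of $u\in V$ are taken in the basis $(F_i)$, and $\bar V=\{u\in V:u_i=0\text{ on }\cE\}$.
\item $Z(f)$ is the zero set of $f$ in $T$. For $q\in V$, $J_q$ is the space of $u\in V$ vanishing on $Z(q)$, and $M_q$ is the convex cone generated by $F(Z(q))$. Thus $\dim M_q=I-\dim J_q$.
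\item A finite set is \emph{independent for} $V_m$ if every real function on it is the restriction of an element of $V_m$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lm:tau}]
Let $D_1=x_1\,\partial/\partial x_1$ and $D_2=y_1\,\partial/\partial y_1$, so that $D_1F_i=i_1F_i$ and $D_2F_i=i_2F_i$. On $V$ we have $D_1=x(1-x)\partial_x+Lx$. If $q\ge0$ on $T$ and $q(t)=0$, then $x(1-x)\partial_xq(t)=0$. Hence $D_1q\in J_q$, and likewise $D_2q\in J_q$.

If moreover $q_i=1$ on $\cE$, the coefficients of $q,D_1q,D_2q$ at $i\in\cE$ are $1,i_1,i_2$. By Assumption~\ref{as:empty} these span all functions on $\cE$. Therefore
\begin{equation}\label{eq:span}
V=\bar V+\operatorname{span}(q,D_1q,D_2q),\qquad \operatorname{span}(q,D_1q,D_2q)\subset J_q .
\end{equation}
Take $q$ to be the residual. Two stable fixed points give the same integral to each element of $\bar V$, and give zero to each element of $J_q$. So they agree on $V$.
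\end{proof}

The next lemma is the geometric core of the paper. It treats singular points by the classical theory of adjoint curves, in the manner used for curves with tangency conditions \cite{CH}. It treats smooth points by counting zeros on real ovals, an idea that goes back to Harnack; see also \cite{Huisman}.

Given a finite set $Y\subset T$, call open discs $U_p$ centred at the points $p\in Y$ \emph{small} if their radii are below $1/2$, their closures are disjoint, and the closure of $U_p$ lies in $T^\circ$ whenever $p$ does.

\begin{Lemma}\label{lm:ovals}
Suppose that $f\in V_m$ vanishes on a finite set $Y\subset T$, and that $Z(f)$ is contained in the union of small discs $U_p$, $p\in Y$. Then $Y$ is independent for $V_m$. In particular, if $f\in V_m$ and $Z(f)$ is finite, then $Z(f)$ is independent for $V_m$.
\end{Lemma}

\begin{proof}
We may assume $Y\neq\emptyset$. Let $X=\mathbb P^1\times\mathbb P^1$ over $\mathbb C$, and let $C\subset X$ be the reduced curve $f=0$. Let $B$ be the union of the four lines containing the sides of $T$. It has bidegree $(2,2)$, so it is anticanonical and meets every curve in $X$. Small discs cannot cover a side, so $B$ and $C$ have no common component. Let $\nu:\tilde C\to C$ be the normalization. Let $\Delta$ be the set of points of $Y$ at which $C$ is smooth, regarded as a reduced divisor on $\tilde C$.

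\emph{Step 1: $H^0(\tilde C,\cO(\Delta-\nu^*B))=0$.} Otherwise some component $\Gamma$ of $\tilde C$ carries a rational function $\varphi\ne0$ with
\begin{equation}\label{eq:div}
\operatorname{div}\varphi\ge\nu^*B-\Delta\quad\text{on }\Gamma .
\end{equation}
Since $\nu^*B$ has positive degree on $\Gamma$, this component contains a point of $\Delta$. It is therefore invariant under complex conjugation, and its real points form disjoint circles. Condition \eqref{eq:div} is linear and invariant under conjugation, so we may take $\varphi$ real.

By \eqref{eq:div}, every pole $p$ of $\varphi$ is simple and lies in $\Delta\setminus B$, hence in $T^\circ$. Let $O_p$ be the real circle through $p$. Its image is connected and misses $\partial U_p$, so it lies in $U_p$. Thus distinct poles lie on distinct circles. On $O_p$ the real function $\varphi$ has exactly one pole and changes sign there, so it has a zero on $O_p$. A rational function has equally many zeros and poles, so this accounts for all the zeros of $\varphi$. In particular, $\varphi$ has no zero over $B$. By \eqref{eq:div}, every point of $\Gamma$ over $B$ then belongs to $\Delta$ and has multiplicity one in $\nu^*B$.

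Let $p$ be such a point. It lies in $Y\cap B$ and is not a corner of $T$, and $C$ crosses the side through $p$ transversally. So the real circle through $p$ lies over $T^\circ$ just to one side of $p$, and outside $T$ just to the other. Follow it from $p$ into $T^\circ$. It first leaves $T^\circ$ at a point $s\ne p$ of $\Gamma$ lying over $B$. The image of this arc is a connected subset of $Z(f)$, so it lies in $U_p$. Since $s\in\Delta$, we get $\nu(s)\in Y\cap U_p=\{p\}$. But $C$ is smooth at $p$, so $s=p$, a contradiction.

\emph{Step 2: interpolation.} By Step 1 and Serre duality, $H^1(\tilde C,\omega_{\tilde C}(\nu^*B-\Delta))=0$. We use two standard facts \cite[III.7]{Hart}. Adjunction gives $\omega_C(B)\cong\cO_C(C)$. Duality for the finite map $\nu$ gives $\nu_*\omega_{\tilde C}\cong\mathfrak c\otimes\omega_C$, where the conductor ideal $\mathfrak c\subset\cO_C$ vanishes exactly at the singular points of $C$.

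Let $\mathfrak a$ be the product of $\mathfrak c$ and the ideal of $\Delta$. These facts give $H^1(C,\mathfrak a\otimes\cO_C(C))=0$. So the sections of $\cO_C(C)$ map onto those of its restriction to the finite scheme defined by $\mathfrak a$. That scheme contains $Y$, so these sections take arbitrary values on $Y$. Since $H^1(X,\cO_X)=0$, they extend to sections of $\cO_X(C)$, which are complex polynomials of bidegree at most $m$. Taking real parts finishes the proof.
\end{proof}

Next we parametrize tables by their residuals and fitted tables. Dimension counts on such primal--dual pairs are a familiar tool in convex geometry \cite{DL,PSW}. From now on, in this parametrization, priors are rescaled to have total mass $\sum_ib_i$. Define
\begin{align*}
Q&=\{q\in V:\ q\ge0\text{ on }T,\ q_i=1\text{ on }\cE,\ q_i<1\text{ on }\obs\},\\
N&=\{(q,\tau):\ q\in Q,\ \tau\in M_q,\ \tau_i>0\text{ on }\obs\},\qquad
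\Psi(q,\tau)=\big((1-q_i)\tau_i\big)_{i\in\obs}.
\end{align*}
These sets are semialgebraic, by the theorems of Carath\'eodory and Tarski--Seidenberg. We use the following facts about semialgebraic sets and maps \cite{vdD}. Bijections preserve dimension. The dimension of a family with fibres of constant dimension is that of the base plus that of a fibre. A subset of $\mathbb R^n$ has interior points if its dimension is $n$, and is null otherwise. Finally, choices can be made semialgebraically, and they are $C^1$ on each piece of a finite partition into $C^1$ cells.

\begin{Lemma}\label{lm:param}
Let Assumption~\ref{as:empty} hold.
\begin{enumerate}
\item[(i)] $\Psi$ is a bijection from $N$ onto $(0,\infty)^{\obs}$. The table $\Psi(q,\tau)$ has residual $q$ and fitted table $\tau$.
\item[(ii)] Let $S\subset Q$ be a $C^1$ manifold and $q\in S$. Then $\dim S+\dim M_q\le\bar I$, with equality only if the tangent space of $S$ at $q$ is $J_q\cap\bar V$.
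\item[(iii)] Let $\cE=\{i^*\}$, and let $P\subset V$ be nonempty, semialgebraic and closed under positive scaling. Suppose that every $q\in P$ is nonnegative on $T$, has a zero in $T^\circ$, has $q_{i^*}$ as its strictly largest coefficient, and satisfies $\dim J_q=\dim P$. For $q\in P\cap Q$, let $M_q'$ be a semialgebraic family of subsets of the relative interior of $M_q$, with $\dim M'_q=\dim M_q$. Then the tables $\Psi(q,\tau)$ with $\tau\in M'_q$ contain a nonempty open set.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Given $(q,\tau)\in N$, choose a measure $\pi$ on $Z(q)$ with $\int F\,d\pi=\tau$. The table $b=\Psi(q,\tau)$ has total $\int(1-q)\,d\pi=\pi(T)$, and $d_\pi=-q$. So $\pi$ is a stable fixed point for $b$. Conversely, every table arises in this way, and it determines $(q,\tau)$ by Lemma~\ref{lm:tau}.

(ii) By \eqref{eq:span}, $V=\bar V+J_q$, so $\dim M_q=\bar I-\dim(J_q\cap\bar V)$. Tangent vectors to $S$ lie in $\bar V$. They also vanish at each $t\in Z(q)$, because evaluation at $t$ is minimized over $S$ at $q$.

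(iii) The largest coefficient of $q\in P$ is positive, so each ray of $P$ meets $Q$ exactly once. A relative interior point of $M_q$ has positive entries, since $Z(q)$ meets $T^\circ$. The pairs in question thus form a subset of $N$ of dimension $(\dim P-1)+(I-\dim P)=\bar I$. Now apply (i).
\end{proof}

With one empty cell, Lemmas~\ref{lm:tau} and~\ref{lm:param} and their proofs hold equally for three groups.

\section{Proofs}

\noindent{\bf Proof of Theorem~\ref{th:every}.}
(i) By Lemma~\ref{lm:tau}, the stable fixed points are the priors that generate $\tau$. By Carath\'eodory's theorem, the part of a prior on a compact set can be replaced by finitely many atoms in that set without changing $\tau$. So if $W$ is finite, every stable fixed point is concentrated on $W$. By averaging, one of them, $\pi$, charges every point of $W$.

Choose small discs around the points of $W$, and let $K$ be the rest of $T$. We claim that the convex hull of $F(K)$ misses the linear span of $F(W)$. Suppose instead that $\sum_k\lambda_kF(t_k)=\sum_{p\in W}c_pF(p)$, with $\lambda_k>0$ and $t_k\in K$. For small $\eta>0$, the measure
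\[
\pi+\eta\Big(\sum_k\lambda_k\delta_{t_k}-\sum_{p\in W}c_p\delta_p\Big)
\]
is then a prior that generates $\tau$ and has an atom outside $W$, which is impossible.

Separating this compact convex set from the subspace gives $f\in V$ that vanishes on $W$ and is positive on $K$. By Lemma~\ref{lm:ovals}, $W$ is independent for $V$. Hence $\tau$ determines the prior.

In general, $W$ is the set of $t$ such that $\tau-\eta F(t)$ lies in the cone generated by $F(T)$ for some $\eta>0$. It is therefore semialgebraic, and if it is infinite it contains an arc. The measures in a finite-dimensional space have only countably many atoms in all, so the set of stable fixed points is then infinite-dimensional.

(ii) Write $q=ew$, where $e$ is a product of powers of side factors and $w\in V_m$ has no side factor. Then $Z(w)$ is finite. Let $\sigma$ be the difference of two stable fixed points. The signed measure $e\sigma$ is concentrated on $Z(w)$ and annihilates $V_m$. It vanishes by Lemma~\ref{lm:ovals}, so $\sigma$ is concentrated on $\partial T$.

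For $i\ne(0,0),(L,L)$, the set $\{t\in\partial T:F_i(t)>0\}$ is empty, or is an open side, or consists of one of the corners $(1,0)$, $(0,1)$ and the two open sides next to it. In each case the indicator of $\{x>y\}$ is constant on it. Since $\int F_i\,d\sigma=0$, we get $\int_{\{x>y\}}F_i\,d\sigma=0$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{th:generic}.}
We first note that if $q\neq0$ is nonnegative on $T$, any irreducible factor with infinitely many zeros in $T^\circ$ has even multiplicity. Indeed, at all but finitely many of these zeros its gradient is nonzero and no other factor vanishes, and it changes sign at such a zero.

\emph{Step 1: the null set.} If $q\in Q\setminus\{0\}$ has infinitely many zeros in $T^\circ$, then so does some irreducible factor $g$. Write $q=g^nw$ with $g\nmid w$, choosing $g$ semialgebraically. Partition $Q$ into finitely many semialgebraic $C^1$ cells $S$, so that such $q$ form a union of cells and $\dim M_q$ is constant on each cell. After refining, we may assume that on each cell of this union $n$ and the bidegree $\gamma$ of $g$ are constant, and that $g$ and $w$ are $C^1$ functions of $q$.

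Discard the pairs $(q,\tau)\in N$ with $\tau$ on the relative boundary of $M_q$. Discard also those over cells with $\dim S+\dim M_q<\bar I$. By Lemma~\ref{lm:param}(ii), the discarded pairs form a set of dimension less than $\bar I$. Their tables form a null set.

Take any remaining pair. For $t\in Z(q)$ we have $\tau-\eta F(t)\in M_q$ for small $\eta>0$, so $W=Z$. By Theorem~\ref{th:every}, the stable fixed point is unique exactly when $Z$ is finite. If $Z\cap T^\circ$ is finite we are in case (a) or (b), and if $q=0$ we are in case (d). So let $q=g^nw$ as above. We must establish (c).

\emph{Step 2: $n=2$.} By Lemma~\ref{lm:param}(ii), every element of $J_q\cap\bar V$ is tangent to $S$ at $q$. By the product rule, it has the form
\begin{equation}\label{eq:tangent}
g^{n-1}w\,a+g^n c,\qquad a\in V_\gamma,
\end{equation}
where $c$ has the bidegree of $w$. The polynomials $q,D_1q,D_2q$ also have this form. By \eqref{eq:span}, so does \emph{every} element of $J_q$.

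Now $gwh\in J_q$ for every $h\in V_{(n-1)\gamma}$. Choosing $h$ not divisible by $g$ gives $n\le2$. Since $n$ is even, $n=2$.

\emph{Step 3: the other factors.} Suppose that $w$ has an irreducible factor $f$, of bidegree $\rho$, that is not a side factor of multiplicity one. Let
\[
Y=Z(f)\setminus Z(g\,w/f).
\]
If $f^2\mid w$, then $Y$ is empty. Otherwise $f$ is a simple factor of $q$ and is not a side factor, so $Z(f)$ is finite. In both cases $Y$ is finite and, by Lemma~\ref{lm:ovals}, independent for $V_\rho$.

Let $h\in V_{\gamma+\rho}$ vanish on $Y$. Then $g(w/f)h\in J_q$, and \eqref{eq:tangent} gives $(w/f)(h-fa)=gc$. Since $g\nmid w$, it follows that
\[
h=fa+gc',\qquad a\in V_\gamma,\quad c'\in V_\rho .
\]
On $Y$, both $h$ and $f$ vanish and $g$ does not, so $c'$ vanishes on $Y$. The pairs $(a,c')$ with this property form a space of dimension $\dim V_\gamma+\dim V_\rho-|Y|$, and the pair $(g,-f)$ among them gives $h=0$. Hence
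\[
\dim V_{\gamma+\rho}-|Y|\ \le\ \dim V_\gamma+\dim V_\rho-|Y|-1 .
\]
Since $\dim V_m=(m_1+1)(m_2+1)$, this says that
\begin{equation}\label{eq:meet}
\gamma_1\rho_2+\gamma_2\rho_1\le0 .
\end{equation}
This is impossible if $\gamma_1,\gamma_2>0$. Suppose then, by symmetry, that $\gamma_2=0<\gamma_1$. By \eqref{eq:meet}, every such $f$ has $\rho_2=0$. The whole degree of $q$ in $(y_0,y_1)$ then comes from simple side factors, so $L\le2$. But $L\ge2\gamma_1+\rho_1\ge3$, a contradiction.

Thus $w$ is a positive constant times a product $e$ of distinct side factors. Absorbing the constant into $g$ gives $q=eg^2$, and comparing bidegrees gives the parity of $e$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{th:open}.}
In each case we apply Lemma~\ref{lm:param}(iii) to polynomials near $F_{i^*}$, whose strictly largest coefficient is at $i^*$.

\emph{Cases (a) and (b).} For (a) put $e=1$. For (b) let $e$ be one of $x$, $1-x$ that divides $F_{i^*}$. Let $m$ be the bidegree of $F_{i^*}/e$. As $L\ge3$, this polynomial is divisible by $y^2$ or $(1-y)^2$, say by $y^2$. Replace that factor by $(y-\delta)^2$ and add $\eta|t-p|^2$, where $p=(1/2,\delta)$ and $\delta,\eta>0$ are small. The result $u^*\in V_m$ is nonnegative on $T$, vanishes there only at $p$, and has positive definite Hessian at $p$. So every $u$ in a small ball around $u^*$ has a unique minimizer on $T$, which lies in $T^\circ$.

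Let $P$ consist of the positive multiples of $eu$, for $u$ in this ball with minimum zero. These $u$ form an open piece of the boundary of the cone of elements of $V_m$ that are nonnegative on $T$. Hence $\dim P=\dim V_m-1$. For $q=eu$, the space $J_q$ consists of the products $ev$ with $v\in V_m$ vanishing at the zero of $u$, so it has the same dimension. Take $M'_q$ to be the relative interior of $M_q$.

\emph{Case (c).} Write $F_{i^*}=eg_0^2$, where $e$ is a product of distinct side factors and $g_0$ is a positive multiple of a product of side factors. Since $L\ge3$, both entries of the bidegree $\gamma$ of $g_0$ are positive. The irreducible forms are therefore open and dense in $V_\gamma$.

Let $G$ be the set of irreducible $g\in V_\gamma$ such that $g(x,x)$ has a simple root in $(0,1)$ and $eg^2$ has its strictly largest coefficient at $i^*$. This set is open. It is also nonempty. Indeed, $g_0$ is positive on $T^\circ$ and vanishes at $(0,0)$ or $(1,1)$, so for a suitable small $\delta>0$ every irreducible form close enough to $g_0-\delta$ lies in $G$.

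Put $P=\{eg^2:g\in G\}$, so that $\dim P=\dim V_\gamma$. For $q=eg^2\in P$, the curve $g=0$ crosses the diagonal transversally at some $p\in T^\circ$. An element of $J_q$ shares infinitely many zeros with each irreducible factor of $eg$, so it is divisible by $eg$. Thus $J_q=egV_\gamma$, and $\dim J_q=\dim P$.

Let $M'_q$ be the set of $\tau$ in the relative interior of $M_q$ for which there are $t^+\in Z(q)\cap\{x>y\}$ and $t^-\in Z(q)\cap\{x<y\}$ with
\[
\tau-F(t^\pm)\in M_q,\qquad F_i(t^\pm)>(1-\varepsilon)\tau_i\quad\text{for all }i .
\]
This set contains $F(p)+\xi$ for every sufficiently small $\xi$ in the relative interior of $M_q$: given $\xi$, take $t^\pm$ on the curve close enough to $p$. So $\dim M'_q=\dim M_q$, and we obtain an open set of tables. Each has stable fixed points $\pi^\pm$ that put mass at least one on $t^\pm$, in the rescaled normalization. The posterior probability of $t^\pm$ given cell $i$ is then at least $F_i(t^\pm)/\tau_i>1-\varepsilon$. \qed

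\medskip
\noindent{\bf Proof of Theorem~\ref{th:limits}.}
(i) Let $V'=V_{(k,k,k)}$. Let $G$ be the set of triples $(f_1,f_2,f_3)$ in $V'$ whose common zeros in $(\mathbb P^1)^3$ are $6k^3$ transversal intersections, all in the open cube. This set is open. To see that it is nonempty, let each $f_j$ be a product of three univariate polynomials of degree $k$, one in each variable, with all $9k$ roots distinct and in $(0,1)$. At a common zero, the three $f_j$ must vanish through three different variables. This gives $3!\,k^3$ transversal points.

For a triple in $G$, put $q=f_1^2+f_2^2+f_3^2$, and let $\mathfrak z$ be the ideal sheaf of $Z(q)$. Writing $\cO(j)=\cO(j,j,j)$, we have the Koszul resolution
\[
0\to\cO(-k)\to\cO^3\to\cO(k)^3\to\mathfrak z(2k)\to0 .
\]
By the K\"unneth formula, $H^1(\cO)=0$ and $H^j(\cO(-k))=0$ for $j\le2$. It follows that $J_q=f_1V'+f_2V'+f_3V'$, and that this space has dimension $3(k+1)^3-3$. It is also the image of the differential of $(f_1,f_2,f_3)\mapsto q$. So this map has constant rank $\dim J_q$ on $G$.

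Squares of elements of $V'$ span $V$, so the coefficients of $q$ are pairwise distinct on a dense open subset of $G$. Hence, for some cell $i^*$, the triples in $G$ with $q_{i^*}$ strictly largest form a nonempty open set. Its image $P$ satisfies the hypotheses of Lemma~\ref{lm:param}(iii), with $M'_q$ the relative interior of $M_q$.

For the resulting tables, the stable fixed points are the nonnegative measures on $Z(q)$ that generate $\tau$, and one of them charges every point. They form a polytope of dimension
\[
6k^3-\dim M_q=6k^3-(2k+1)^3+3(k+1)^3-3=(k-1)^3 .
\]

(ii) We build seven Gaussian kernels whose weighted sum has eight global maximizers, and then approximate them by binomial kernels. For $a,s\in\mathbb R^2$ let $\phi_a(s)=e^{-|s-a|^2/2}$. Let $v_1=(1,0),v_2,v_3$ be unit vectors at angles of $120^\circ$, and put $\psi=\sum_{j=1}^3w_j\phi_{rv_j}$.

\emph{The triangle.} Take $w_j=1$ and $r^2=\frac83\ln2$. By \cite[Lemma 2 and the discussion following it]{SGS}, after rescaling, the global maximizers of $\psi$ are exactly $s_0=0$ and $s_j=rv_j/2$, $j=1,2,3$. The maximum is $\mu=3\cdot2^{-4/3}>1$. The shares of the three summands are $(\frac13,\frac13,\frac13)$ at $s_0$, and permutations of $(\frac23,\frac16,\frac16)$ at the other points. The Hessian of $\ln\psi$ is the covariance of the points $rv_j$ under these shares, minus the identity. The largest eigenvalue of this covariance is $r^2/2<1$, so the four maxima are nondegenerate.

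Their four heights are thus smooth functions of the parameters, and can be differentiated with $s$ held fixed. The derivatives in $w_1,w_2,w_3$ span the hyperplane orthogonal to $(-3,1,1,1)$. The derivative in $r$ is $-\mu r(1,\frac34,\frac34,\frac34)$, which lies outside that hyperplane.

\emph{Seven kernels.} Add to $\psi$ its mirror image in the vertical line through $(R,0)$, and the term $w_0\phi_{(R,0)}$ with $w_0=1<\mu$. As $R\to\infty$, the added terms and their derivatives tend to zero on compact sets. For large $R$, the implicit function theorem lets us adjust $(w_1,w_2,w_3,r)$ slightly so that the four heights equal $\mu$ again. The sum then has exactly eight global maximizers, all nondegenerate, in four mirror pairs.

Since $s_1$ is the rightmost of the four original points, the direction of the derivative of the heights in $w_0$ tends to $(0,1,0,0)$. This too lies outside the hyperplane. So for large $R$ the Jacobian of the heights in $(w_0,\dots,w_3)$ is invertible. The $8\times7$ matrix of the kernels at the maximizers splits into an even part, which is this Jacobian, and an odd $4\times3$ part, which has rank three for large $R$. It therefore has rank seven. Fix such an $R$.

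\emph{Binomial kernels.} Put $t(s)=(\frac12,\frac12)+(s-(R,0))/(2\sqrt L)$. For each of the seven centres $a$, round $Lt(a)$ to a cell $i$, respecting the symmetry $i_1\mapsto L-i_1$. This is possible because $L$ is even. By Taylor expansion of its logarithm, $F_i(t(s))/F_i(i/L)$ converges to $\phi_a(s)$ in $C^2$ on compact sets as $L\to\infty$. By Pinsker's inequality it is at most $\exp(-2L|t(s)-i/L|^2)$, so its tails are uniformly small.

For large $L$, the invertible Jacobian therefore lets us equalize the heights by adjusting the four weights alone. After scaling, we obtain $c_i>0$ on the seven cells such that $q=1-\sum_ic_iF_i$ is nonnegative on $T$ and has exactly eight zeros there. The matrix of the seven $F_i$ at these zeros has rank seven.

Let $\pi$ give arbitrary positive masses to the eight zeros, and put $b_i=c_i\int F_i\,d\pi$ on the seven cells. These tables form an open set. Each has total $\pi(T)$ and satisfies $d_\pi=-q$, so $\pi$ is a stable fixed point. The stable fixed points are the nonnegative measures on $Z(q)$ with the same seven integrals as $\pi$, and they form a nondegenerate segment. \qed

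\end{document}
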